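# On the Prediction Horizon Required by Cheap Nonlinear Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding horizon control and value iteration stabilize a system only if they look far enough ahead. We ask how far this is for a given nonlinear system with running cost $|y|^2+\epsilon|u|^2$, as $\epsilon\to0$ with a fixed sampling period. To each state $x$ we attach a number $\Theta(x)$, which compares the output energy needed to reach the origin with the input power needed to keep the output small elsewhere. We consider smooth systems of linear growth that are exponentially stabilizable, detectable and incrementally stabilizable. We prove that the horizon $\tau/\epsilon$ recovers the optimal cost at $x$ in the limit exactly when $\tau\ge\Theta(x)$, and that the closed loop steers $x$ to the origin when $\tau>\Theta(x)$. Suppose also that the system has a global normal form with dissipative zero dynamics, which have dimension at most two or countably many recurrent pieces. Then for $\tau<\Theta(x)$ every horizon up to $\tau/\epsilon$ fails. For these systems the shortest successful horizon is $(\Theta(x)+o(1))/\epsilon$, and the worst-case constant is a supremum over the invariant measures of the zero dynamics. We evaluate it in closed form for a flexible link manipulator.

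## I. Introduction

The effort spent by receding horizon control (RHC) grows with its prediction horizon, and the same horizon counts the iterations of value iteration (VI). A designer who chooses a cost is therefore also choosing how much computation a stabilizing controller will take.

Westenbroek, Siththaranjan, Sarwari, Tomlin and Sastry [1] asked how this amount depends on the geometry of the system, for costs $|y|^2+\epsilon|u|^2$. They treated two cases within a class of strict feedback systems. If the zero dynamics are exponentially stable, any fixed horizon works once $\epsilon$ is small. If they are exponentially stable in reverse time, any fixed horizon eventually fails. This leaves open the size of the required horizon. It also leaves out zero dynamics with several equilibria, limit cycles or more complicated attractors.

Two bodies of work bear on the question. The first gives sufficient horizons in terms of a cost controllability constant $\gamma$ [2]–[4], and inner estimates of the region of attraction [5], [6]. With frequent replanning, the sharpest of these horizons have order $\gamma\log\gamma$ [3], [4]. For our cost $\gamma$ is in general of order $1/\epsilon$, which gives $\epsilon^{-1}\log(1/\epsilon)$. These are worst-case bounds over a class, and they do not say what a given system needs. The second is cheap control. For strict feedback systems, Seron et al. [7] identified the limit $V_0$ of the optimal cost as the least output energy that stabilizes the zero dynamics.

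We connect the two by an asymptotically exact formula. Suppose the state rests at an attractor of the zero dynamics, where holding $y=0$ takes input power $P$. Staying there for a time $T$ costs $\epsilon PT$, while moving to the origin costs about $V_0$. The two plans break even at

$$T=\frac{V_0}{\epsilon P}.$$

We extend this ratio to a constant $\Theta(x)$ defined at every state. Horizons longer than $\Theta(x)/\epsilon$ by any fixed factor succeed for small $\epsilon$ (Theorem 2). This uses growth, stabilizability and detectability conditions, but no normal form and no hyperbolicity. Horizons shorter by any fixed factor fail (Theorem 3), provided there is a normal form whose zero dynamics are dissipative and satisfy a condition on their recurrence. To our knowledge, no earlier result identifies this order and its constant for a given system and initial state.

Both cases studied in [1] have $\Theta\equiv0$. Horizons of order $1/\epsilon$ come from zero-output motions that persist away from the origin with finite input power, and the linearization does not reveal them.

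The comparison above concerns open-loop plans. The main work is to transfer it to the closed loop, since a controller that replans may postpone its move forever. We use the Lyapunov function of [2] and several ideas from dynamics. In the strict feedback case $V_0$ is a Freidlin–Wentzell quasi-potential [8]. The limit in Theorem 1 resembles selection formulas in weak KAM theory, such as that of [9]. Our use of Sard's theorem follows work on Mather's quotient [10].

## II. Optimal Control, Receding Horizons and Value Iteration

### A. Systems and Costs

We consider

$$\dot x=f(x)+g(x)u,\qquad y=h(x),$$

on a Euclidean state space, with any numbers of inputs and outputs. The maps $f,g,h$ are $C^2$, with $f(0)=0$ and $h(0)=0$. Controls are locally square integrable. For $\epsilon\in(0,1]$ and $T\in[0,\infty]$ put

$$\ell=|y|^2+\epsilon|u|^2,\qquad V_T^\epsilon(x_0)=\inf_u\int_0^T\ell\,dt .$$

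**Assumption 1 (growth).** We have $|f(x)|\le C|x|$, the map $g$ is bounded, and $h$ is globally Lipschitz.

**Assumption 2 (stabilizability and detectability).** We have $V^1_\infty(x)\le C|x|^2$. There is a $C^1$ function $W$ with $c|x|^2\le W(x)\le C|x|^2$ such that, along all trajectories,

$$\dot W\le-c|x|^2+|y|^2+|u|^2. \tag{1}$$

**Assumption 3 (incremental stabilizability).** There are $a,\delta_0,C>0$ with the following property. For every trajectory $(x,u)$ on $[0,\infty)$ and every $z_0$ with $\delta=|z_0-x(0)|\le\delta_0$, some trajectory $(z,w)$ from $z_0$ satisfies

$$|z(t)-x(t)|\le C\delta e^{-at},\qquad |w(t)-u(t)|\le C\delta e^{-at}(1+|u(t)|).$$

Assumption 2 is the usual hypothesis of [1], [2], imposed only at $\epsilon=1$. Assumption 3 is a version of the one in [5]. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$, $T$ or time.

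### B. Receding Horizon Control and Value Iteration

Fix a sampling period $\Delta>0$ and a finite horizon $T\ge\Delta$. A *plan* from $x$ is a trajectory attaining $V_T^\epsilon(x)$. Plans exist by the direct method. At time $k\Delta$ the controller picks any plan from the current state $x_k$ and follows it for a time $\Delta$. Our results hold for all such choices. We write $\ell_k$ for the cost incurred during step $k$.

Started from zero, $k$ iterations of VI with step $\Delta$ produce $V^\epsilon_{k\Delta}$, and the minimizers in the last iteration form the RHC law with $T=k\Delta$ [1]. Every statement below about horizons is thus also a statement about iteration counts.

## III. The Cheap Control Limit, the Break-Even Constant and Zero Dynamics

### A. The Cheap Control Limit

For a trajectory on $[0,\infty)$ define the output energy and the mean input power by

$$E(x_0,u)=\int_0^\infty|y|^2dt,\qquad P(u)=\limsup_{s\to\infty}\frac1s\int_0^s|u|^2dt .$$

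Call $u$ *admissible* if both are finite. The cheap control limit is

$$V_0(x)=\lim_{\epsilon\to0}V_\infty^\epsilon(x)=\inf_{u\in L^2}E(x,u).$$

### B. The Break-Even Constant

For $\tau>0$ let

$$U(x,\tau)=\inf_{u\text{ admissible}}\big[E(x,u)+\tau P(u)\big].$$

Since $P$ vanishes on $L^2$, we have $U\le V_0$. The *break-even constant* is

$$\Theta(x)=\sup\Big\{\frac{V_0(x)-E(x,u)}{P(u)}:\ u\text{ admissible},\ P(u)>0\Big\}, \tag{2}$$

taken to be zero if the set has no positive element.

**Lemma 1.** *Let Assumptions 1–3 hold.*

*(a) The functions $V_T^\epsilon$, $V_0$ and $U(\cdot,\tau)$ are bounded by $C|x|^2$ and are equi-Lipschitz on bounded sets. In particular $V_\infty^\epsilon\to V_0$ locally uniformly.*

*(b) If $\varphi$ is $V_0$ or $U(\cdot,\tau)$, then along every trajectory*

$$\varphi(x(0))\le\int_0^t|y|^2ds+\varphi(x(t)). \tag{3}$$

*(c) The function $\Theta$ is bounded, and $U(x,\tau)=V_0(x)$ if and only if $\tau\ge\Theta(x)$.*

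The proofs of this and all later results are in the Appendix.

### C. Normal Forms and Structural Assumptions

The next two assumptions are not used in Theorems 1 and 2.

**Assumption 4 (normal form with dissipative zero dynamics).** There are $q$ inputs and $q$ outputs. The state is $x=(\xi,\eta)$, where $\xi$ collects the derivatives $y_j^{(i)}$ for $0\le i<r_j$, and

$$\big(y_1^{(r_1)},\dots,y_q^{(r_q)}\big)=b(x)+A(x)u,\qquad\dot\eta=F(\xi,\eta).$$

The matrix $A(x)$ has a uniformly bounded inverse. There are $\alpha>0$ and a $C^1$ function $Z$ with $c|\eta|^2\le Z(\eta)\le C|\eta|^2$ and

$$\dot Z\le-\alpha Z+C(1+|\xi|^2). \tag{4}$$

The relative degrees $r_j$ may differ, and $F$ may depend on derivatives of the output. Both possibilities are excluded in [1]. The zero dynamics are $\dot\eta=F(0,\eta)$, and the input that maintains them is $u_0(\eta)=-A(0,\eta)^{-1}b(0,\eta)$. Condition (4) makes their forward orbits bounded, and it does not restrict their behavior in a bounded region.

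Recall that a *minimal set* is a nonempty compact invariant set containing no smaller one. An orbit is *recurrent* if it lies in its own $\omega$-limit set.

**Assumption 5 (recurrence).** Either $\dim\eta\le2$, or the minimal sets of the zero dynamics have a union whose closure is covered by countably many closures of recurrent orbits.

The second alternative includes Morse–Smale and Axiom A flows, and gradient flows with isolated equilibria.

## IV. The Horizon Required by a Cheap Cost

### A. The Limit of the Value Functions

**Theorem 1.** *Let Assumptions 1–3 hold. If $\epsilon\to0$ and $\epsilon T\to\tau\in(0,\infty)$, then $V_T^\epsilon\to U(\cdot,\tau)$ locally uniformly. Hence $V_\infty^\epsilon(x)-V_T^\epsilon(x)\to0$ if and only if $\tau\ge\Theta(x)$.*

The proof extracts from a sequence of long plans a zero-output trajectory whose mean input power exceeds theirs by arbitrarily little.

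### B. Stability Above the Break-Even Horizon

**Theorem 2.** *Let Assumptions 1–3 hold, let $\mathcal K$ be compact, and let $\tau>\sup_{\mathcal K}\Theta$. There are $\epsilon_0,C>0$ such that the following holds for all $\epsilon<\epsilon_0$ and $T\ge\tau/\epsilon$. The origin is locally exponentially stable under RHC, and every closed-loop trajectory from $x_0\in\mathcal K$ converges to it exponentially, with constants that may depend on $\epsilon$. Moreover,*

$$\sum_{k\ge0}\ell_k\le V_\infty^\epsilon(x_0)+C\epsilon^2|x_0|^2 .$$

Theorem 1 does not suffice for this. Postponing the move to the origin by one step may cost only $O(\epsilon)$, so the truncation error must be much smaller than $\epsilon$. We show that each plan passes near the origin, and that its remaining cost then shrinks by a factor $\epsilon^4$ within the time left.

### C. Failure Below the Break-Even Horizon

**Theorem 3.** *Let Assumptions 1–4 hold and let $0<\tau<\Theta(x_0)$. There are $\epsilon_0,c>0$ such that, for all $\epsilon<\epsilon_0$ and $\Delta\le T\le\tau/\epsilon$, every closed-loop trajectory from $x_0$ satisfies $|x_k|\ge c$ for $k\le c/\epsilon$. If Assumption 5 also holds, then $|x_k|\ge c$ for all $k$.*

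The proof follows the gap $V_\infty^\epsilon-V_T^\epsilon$ along the closed loop. It starts positive and must vanish if the state converges. Apart from a vanishing transient, it can fall by only $O(\epsilon)$ per step. Such a slow descent can pass only through values taken on the recurrent part of the zero dynamics. Under Assumption 5 these values form a null set.

Fix $x_0$. Let $T_-(\epsilon)$ be the infimum of the horizons for which some closed-loop trajectory from $x_0$ converges to the origin. Let $T_+(\epsilon)$ be the infimum of those $T\ge\Delta$ such that all of them converge, for every horizon at least $T$. Since $T_-\le T_+$, Theorems 2 and 3 give our main conclusion.

**Corollary 1.** *Under Assumptions 1–5,*

$$\lim_{\epsilon\to0}\epsilon\,T_-(\epsilon)=\lim_{\epsilon\to0}\epsilon\,T_+(\epsilon)=\Theta(x_0).$$

*The number of value iterations needed to steer $x_0$ to the origin is $(\Theta(x_0)+o(1))/(\epsilon\Delta)$.*

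### D. The Worst-Case Constant

The constant $\Theta^*=\sup_x\Theta(x)$ is determined by the zero-output motions and the values of $V_0$ on them. Empty suprema below are zero.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(a) $\Theta^*$ is the supremum of $V_0(x(0))/P(u)$ over trajectories with $y\equiv0$ and $0<P(u)<\infty$.*

*(b) Under Assumption 4,*

$$\Theta^*=\sup_\nu\frac{\int V_0(0,\eta)\,d\nu}{\int|u_0(\eta)|^2\,d\nu}, \tag{5}$$

*where $\nu$ ranges over the invariant probability measures of the zero dynamics other than the point mass at the origin.*

*(c) Suppose in addition that $F=f_0(\eta)+g_0(\eta)y$ with $g_0$ bounded. Then $V_0(\xi,\eta)$ equals the infimum $\hat V_0(\eta)$ of $\int_0^\infty|y|^2dt$ over signals $y$ that drive $\eta$ to zero. If the zero dynamics have an asymptotically stable compact invariant set that does not contain the origin, then $\Theta^*>0$.*

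The identity in (c) is that of [7], which we prove under our hypotheses. Formula (5) lets a designer compare outputs without reference to $\epsilon$ or $T$. An output is expensive when its zero dynamics have a recurrent motion that is hard to leave and takes little power to maintain.

### E. Relaxing Assumptions

We have not proved failure of the closed loop without Assumption 4, although Theorem 1 still shows that the values have not converged below the threshold. We do not know whether Assumption 5 can be dropped. That question is related to Mather's problem on the quotient Aubry set [10]. When $\Theta(x_0)=0$, our results show that a horizon $o(1/\epsilon)$ suffices, but they do not give its order.

## V. A Flexible Link Manipulator

Consider the model used in the experiments of [1],

$$\begin{aligned}\dot x_1&=x_2,&\dot x_2&=\sin x_1+K(x_3-x_1)-\beta_1x_2,\\ \dot x_3&=x_4,&\dot x_4&=K(x_1-x_3)-\beta_2x_4+u,\end{aligned}$$

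with the motor angle $y=x_3$ as output, $\beta_1>0$ and $\beta_2\ge0$. In [1] the spring constant exceeds one. We take a softer spring, $1/6\le K<1$.

The difference of two trajectories obeys a chain of integrators with a bounded lower triangular perturbation. A linear high-gain feedback stabilizes all such systems uniformly [11], which gives Assumption 3 and the bound on $V_\infty^1$. In the order $(x_3,x_4,x_1,x_2)$ the model is in triangular observer form, so high-gain output injection [12] gives a quadratic $W$. The state $\eta=(x_1,x_2)$ obeys a stable linear system driven by $\sin x_1+Ky$, which gives (4). Thus Assumptions 1–5 hold.

Put $H=\tfrac12x_2^2+\cos x_1+\tfrac K2x_1^2$. Then

$$\dot H=-\beta_1x_2^2+Kyx_2\le\frac{K^2y^2}{4\beta_1}, \tag{6}$$

with equality when $y=2\beta_1x_2/K$. By LaSalle's principle, every orbit of the zero dynamics tends to the saddle at the origin or to one of the wells $(\pm\bar x,0)$. Here $\bar x$ is the unique positive root of $\sin\bar x=K\bar x$. At a well, $|u_0|^2=K^2\bar x^2$.

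By (6), moving from a well to the origin takes output energy at least $4\beta_1(H(0,0)-H(\bar x,0))/K^2$. A branch of the saddle's unstable manifold falls into the well. Its time reversal solves the $\eta$ equation with $y=2\beta_1x_2/K$, as in the classical computation of quasi-potentials [8]. Since $V_0$ is continuous, the lower bound is its value at the well. Formula (5) gives

$$\Theta^*=\frac{4\beta_1\big(1-\cos\bar x-K\bar x^2/2\big)}{K^4\bar x^2}.$$

By (2), this is also the value of $\Theta$ at the well. Raising the arm from there therefore takes a horizon $(\Theta^*+o(1))/\epsilon$. For $K=1/2$ we get $\Theta^*\approx7.5\,\beta_1$. With the output $y=x_1$, the same plant has $\Theta^*=0$.

## VI. Conclusion

Under Assumptions 1–5, the horizon that RHC and VI need at a state $x$ is $(\Theta(x)+o(1))/\epsilon$. The constant expresses the cheap control performance limit in units of the input power that sustains the zero dynamics. It would be natural to seek a similar threshold for the discount factors used in reinforcement learning, which we have not studied here.

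## Appendix

We drop the superscript $\epsilon$ from the value functions when it is fixed. Since $|\dot x|\le C(|x|+|u|)$, every interval $I$ of length at least $\min(1,\Delta)$ satisfies

$$\sup_I|x|^2\le C\int_I(|x|^2+|u|^2)\,dt. \tag{7}$$

By (1),

$$\ell-\tfrac\epsilon2\dot W\ge c\,(|y|^2+\epsilon|u|^2+\epsilon|x|^2). \tag{8}$$

Put $Y=V_T+\frac\epsilon2W$. Along a plan put

$$R(t)=\int_t^T\ell\,ds+\tfrac\epsilon2W(x(t)),$$

so that $R(0)=Y(x(0))$. By (8) and the principle of optimality, $R$ is nonincreasing and

$$\int_t^T(|y|^2+\epsilon|u|^2+\epsilon|x|^2)\,ds\le CR(t),\qquad c\epsilon|x(t)|^2\le R(t)\le C|x(t)|^2. \tag{9}$$

### A. Proof of Lemma 1

All the functions in (a) are at most $V_\infty^1$. Let $\varphi$ be one of them. Assumption 3 and the triangle inequality in $L^2$ give

$$\sqrt{\varphi(z_0)}\le(1+C\delta)\sqrt{\varphi(x_0)}+C\delta\quad\text{for }\delta=|z_0-x_0|\le\delta_0 .$$

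For $U$ we use here that $P(w)=P(u)$. This proves (a). Part (b) follows by concatenating controls, because an initial segment does not affect $P$.

If $u$ is admissible, (1) gives $\liminf_{t\to\infty}|x(t)|^2\le CP(u)$. By (3), $V_0(x_0)\le E(x_0,u)+CP(u)$. Hence $\Theta\le C$, and controls with $P(u)=0$ have $E\ge V_0$. Part (c) now follows from (2). ∎

### B. Proofs of Theorem 1 and Proposition 1

Write $\langle\cdot\rangle$ for a time average. The choice of $t_n$ below is the device of Pliss [13].

**Lemma 2.** *Let Assumptions 1–3 hold. Let $(x_n,u_n)$ be trajectories on $[0,S_n]$ with $S_n\to\infty$. Suppose that $\langle|y_n|^2\rangle\to0$, that $\langle|u_n|^2\rangle\to p<\infty$, and that $\langle|x_n|^2\rangle$ is bounded.*

*For every $\delta>0$ there are, along a subsequence, times $t_n$ with $S_n-t_n\to\infty$ such that $x_n(t_n+\cdot)$ converges locally uniformly to a trajectory $(x,u)$ with $y\equiv0$ and $P(u)\le p+\delta$. Moreover, for every $\sigma>0$,*

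$$U(x_n(0),\sigma)\le\int_0^{S_n}|y_n|^2dt+\sigma p+o(1). \tag{10}$$

*Proof.* Choose $\theta>0$ with $\theta\langle|x_n|^2\rangle\le\delta/3$, and $\Lambda_n\to\infty$ with $\Lambda_n\langle|y_n|^2\rangle\to0$. Put

$$\phi_n=|u_n|^2+\theta|x_n|^2+\Lambda_n|y_n|^2,\qquad\lambda=p+\delta .$$

For large $n$ we have $\langle\phi_n\rangle\le\lambda-\delta/2$. Let $t_n$ maximize $\int_0^t(\phi_n-\lambda)\,ds$ over $[0,S_n]$. This function is nonnegative at $t_n$, is at most $-\delta S_n/2$ at $S_n$, and has slope at least $-\lambda$. Hence $S_n-t_n\ge\delta S_n/(2\lambda)$. By maximality,

$$\int_{t_n}^{t_n+s}\phi_n\,dt\le\lambda s\qquad(0\le s\le S_n-t_n).$$

Letting $s\to0$ gives $\theta|x_n(t_n)|^2\le\lambda$. The shifted controls are bounded in $L^2(0,s)$ for every $s$. Along a subsequence they converge weakly on every such interval, and the shifted states converge locally uniformly by Arzelà–Ascoli. The limit is a trajectory because the dynamics are affine in $u$. It has $y\equiv0$ and $\int_0^s|u|^2dt\le\lambda s$ for all $s$.

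In particular $U(x(0),\sigma)\le\sigma(p+\delta)$. By (3) and continuity, (10) holds along the subsequence with $p+\delta$ in place of $p$. The argument applies to every subsequence and every $\delta$, so (10) follows. ∎

*Proof of Theorem 1.* By Lemma 1(a) it suffices to fix $x$. Every admissible $u$ gives $\limsup V_T^\epsilon(x)\le E(x,u)+\tau P(u)$.

Conversely, take plans from $x$ along a sequence realizing $\liminf V_T^\epsilon(x)$. By (9), a subsequence satisfies the hypotheses of Lemma 2. Their costs equal $\int|y_n|^2dt+\tau p+o(1)$, which is at least $U(x,\tau)-o(1)$ by (10). The last assertion follows from Lemma 1(c). ∎

*Proof of Proposition 1.* (a) Call the supremum $\sigma$. Clearly $\sigma\le\Theta^*$. Every zero-output trajectory of finite power satisfies $V_0(x(0))\le\sigma P(u)$, including those with $P(u)=0$ by the proof of Lemma 1.

Given an admissible $u$, apply Lemma 2 to restrictions of its trajectory to growing intervals. The averages of $|x|^2$ are bounded by (1). From (3) and continuity we obtain $V_0(x_0)\le E(x_0,u)+\sigma(P(u)+\delta)$ for every $\delta>0$. Thus $\Theta(x_0)\le\sigma$.

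(b) By (4), the invariant probability measures are supported in a fixed compact set. By (1) they satisfy $c\int|\eta|^2d\nu\le\int|u_0|^2d\nu$, so the denominators in (5) are positive.

Along a zero-output trajectory, $V_0$ is nondecreasing by (3). Any limit $\nu$ of the empirical measures of that trajectory is invariant, with $\int V_0\,d\nu\ge V_0(x(0))$ and $\int|u_0|^2d\nu\le P(u)$. With (a), this shows that $\Theta^*$ is at most the right side of (5).

For the other direction, $V_0(0,\eta)$ is at most $\Theta^*$ times the mean of $|u_0|^2$ along the orbit of $\eta$. Integrate this inequality against $\nu$ and apply Birkhoff's ergodic theorem.

(c) If $u\in L^2$ and $E<\infty$, then $x(t)\to0$ by (1) and (7). Hence $V_0\ge\hat V_0$.

Conversely, let $y\in L^2$ drive $\eta$ to zero. Approximate it in $L^2(0,s)$ by smooth signals whose derivatives of order less than $r_j$ match $\xi$ at time $0$ and vanish at time $s$. Each such signal is produced by a control, and the final states tend to $(0,\eta(s))$. By (3), $V_0(\xi,\eta)\le\int_0^s|y|^2dt+C|\eta(s)|^2$. Let $s\to\infty$.

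Finally, choose a compact neighborhood $\mathcal N$ of the stable set that lies in its basin and excludes the origin. For some $s>0$, the zero dynamics map $\mathcal N$ into its interior in time $s$. By continuous dependence, every $y$ of sufficiently small energy also maps $\mathcal N$ into $\mathcal N$ in time $s$. Such a $y$ cannot drive $\eta$ to zero. So $V_0>0$ on the stable set, and (5) gives $\Theta^*>0$. ∎

### C. Proof of Theorem 2

Assumptions 1–3 are in force in this subsection. Write $f(x)+g(x)u=A_0x+B_0u+\rho(x,u)$, where $|\rho|\le C|x|(|x|+|u|)$ for $|x|\le1$.

The pair $(A_0,B_0)$ is stabilizable. Otherwise some $v\ne0$ satisfies $v^*A_0=\lambda v^*$ and $v^*B_0=0$ with $\operatorname{Re}\lambda\ge0$. By Assumption 2, from each $x_0$ there is a trajectory with $\int_0^\infty(|x|^2+|u|^2)dt\le C|x_0|^2$. By (7) it tends to zero and satisfies $\sup|x|\le C|x_0|$. Integrating the derivative of $e^{-\lambda t}v^*x$ gives $|v^*x_0|\le C|x_0|^2$ for all small $x_0$, which is impossible.

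The next lemma turns a long trajectory of small cost into a stabilizing one by fading it out slowly.

**Lemma 3.** *There are $N_0,Q_0,C>0$ such that every trajectory on $[0,N]$ with $N\ge N_0$ and $Q=\int_0^N(|x|^2+|u|^2)dt\le Q_0$ satisfies*

$$V_\infty(x(0))\le C\Big(\int_0^N\ell\,dt+\frac Q{N^2}+Q^2\Big).$$

*Proof.* We may assume $Q>0$ and $N_0\ge1$. By (7), $\sup|x|\le C\sqrt Q$. Let $\chi(t)=\max(1-t/N,0)$, and let $A_0+B_0L_0$ be Hurwitz. Define a trajectory $(\tilde x,\tilde u)$ from $x(0)$ by $\tilde u=\chi u+L_0e$, where $e=\tilde x-\chi x$. Then $e(0)=0$ and

$$\dot e=(A_0+B_0L_0)e-\dot\chi x-\chi\rho(x,u)+\rho(\tilde x,\tilde u).$$

Let $m(t)=\sup_{[0,t]}|e|+\|e\|_{L^2(0,t)}$. As long as $m(t)\le\sqrt Q$, both remainder terms have $L^2$ norm at most $CQ$. Also $\|\dot\chi x\|_{L^2}\le\sqrt Q/N$. Stability of the linear part gives

$$m(t)\le C(\sqrt Q/N+Q).$$

This is less than $\sqrt Q$ when $N_0$ is large and $Q_0$ is small. By continuity the bound holds for all $t$.

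Since $|h(\chi x)-\chi h(x)|\le C|x|^2$, we have $|h(\tilde x)|\le|y|+C|x|^2+C|e|$ and $|\tilde u|\le|u|+C|e|$ on $[0,N]$. After time $N$ both are at most $C|e|$. Squaring and integrating proves the lemma. ∎

**Lemma 4.** *For each $\tau>0$ there are $r_0,\epsilon_0>0$ with the following property. If $\epsilon<\epsilon_0$, $T\ge\tau/\epsilon$ and a plan has $R(\tau/(2\epsilon))\le r_0$, then $R(\tau/\epsilon)\le\epsilon^4R(0)$.*

*Proof.* Suppose that $R(t)\le r$, where $0<r\le r_0$. For a constant $M\ge1$ put

$$\omega=\sqrt\epsilon+r^{1/4},\qquad N=1/\omega,\qquad L=M\omega/\epsilon .$$

Then $N\le\epsilon^{-1/2}\le L$. If $t+L\le T$, the interval $[t,t+L]$ contains at least $L/(2N)$ nonoverlapping blocks of length $N$. By (9), one block $[s,s+N]$ satisfies

$$\int_s^{s+N}\ell\,dt+\epsilon Q\le\frac{Cr\epsilon}{M\omega^2},$$

where $Q$ is the integral of $|x|^2+|u|^2$ over the block. Since $\epsilon\le\omega^2$ and $r\le\omega^4$, each of $\int_s^{s+N}\ell\,dt$, $\epsilon Q$, $Q/N^2$ and $Q^2$ is at most $Cr/M$.

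Lemma 3 applies when $r_0$ and $\epsilon_0$ are small. Together with (7) it gives

$$R(t+L)\le R(s)\le V_\infty(x(s))+C\epsilon Q\le Cr/M .$$

Fix $M$ so that the right side is at most $r/2$.

If $R(\tau/(2\epsilon))=0$ there is nothing to prove. Otherwise start at time $\tau/(2\epsilon)$ with $r=R(\tau/(2\epsilon))$ and halve $J=\lceil4\log_2(1/\epsilon)\rceil$ times. This takes a time at most

$$\frac M\epsilon\Big(J\sqrt\epsilon+r_0^{1/4}\sum_{j\ge0}2^{-j/4}\Big),$$

which is less than $\tau/(2\epsilon)$ for small $r_0$ and $\epsilon_0$. ∎

*Proof of Theorem 2.* Take $r_0$ from Lemma 4. Let $\bar Y$ bound $Y$ on $\mathcal K$ for all $\epsilon$ and $T$.

*Step 1: plans approach the origin.* We claim that there is $\theta>0$ with the following property for all small $\epsilon$ and all $T\ge\tau/\epsilon$. Suppose $z$ is reached from $x_0\in\mathcal K$ by a trajectory with output energy $E$, and

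$$E+V_T(z)\le V_0(x_0)+\theta,\qquad Y(z)\le\bar Y. \tag{11}$$

Then every plan from $z$ has $R(\tau/(2\epsilon))\le r_0$.

Otherwise there are counterexamples with $\theta_n,\epsilon_n\to0$. Restrict their plans $(x_n,u_n)$ to $[0,S_n]$, where $S_n=\tau/\epsilon_n$, and let $E_n'$ be the output energy on this interval. By (9), $E_n'$ is bounded and a subsequence satisfies the hypotheses of Lemma 2. Choose $\sigma$ strictly between $\sup_{\mathcal K}\Theta$ and $\tau$. By Lemma 1 and (10),

$$V_0(x_{0,n})=U(x_{0,n},\sigma)\le E_n+U(z_n,\sigma)\le E_n+E_n'+\sigma p+o(1).$$

On the other hand, (11) gives $E_n+E_n'+\tau p\le V_0(x_{0,n})+o(1)$. Hence $p=0$.

Since $\langle|x_n|^2\rangle$ is bounded, there are times $t_n\le S_n/4$ at which $x_n(t_n)$ is bounded. Integrating (1) from $t_n$ gives $\int_{t_n}^{S_n/2}|x_n|^2dt=o(S_n)$. So the minimum of $|x_n|$ on $[t_n,S_n/2]$ tends to zero. By (9) and the monotonicity of $R$, we get $R(S_n/2)\to0$. This is a contradiction.

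*Step 2: one closed-loop step.* Suppose the plan from $x_k$ has $R(\tau/(2\epsilon))\le r_0$. By Lemma 4 and (9), it satisfies $|x(\tau/\epsilon)|^2\le C\epsilon^3Y(x_k)$. From $x_{k+1}$, follow this plan until its time $\tau/\epsilon\ge\Delta$, and then use $V_\infty\le C|x|^2$. This gives

$$\ell_k+V_T(x_{k+1})\le V_T(x_k)+C\epsilon^3Y(x_k). \tag{12}$$

By (7) and (8),

$$\ell_k-\tfrac\epsilon2\big(W(x_{k+1})-W(x_k)\big)\ge c\epsilon|x_k|^2\ge c\epsilon Y(x_k).$$

For small $\epsilon$ the two inequalities yield

$$Y(x_{k+1})\le(1-c\epsilon)Y(x_k). \tag{13}$$

*Step 3: induction.* Let $x_0\in\mathcal K$, and suppose (12) and (13) hold at all steps before $k$. Then $Y(x_k)\le\bar Y$, and summation gives

$$\sum_{i<k}\ell_i+V_T(x_k)\le V_\infty^\epsilon(x_0)+C\epsilon^2|x_0|^2 .$$

By Lemma 1(a), the right side is at most $V_0(x_0)+\theta$ for small $\epsilon$, uniformly on $\mathcal K$. So (11) holds for $z=x_k$. Steps 1 and 2 then give (12) and (13) at step $k$.

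This proves the cost bound. Exponential convergence follows from (13), since $c\epsilon|x(t)|^2\le Y(x_k)$ during step $k$. Finally, Step 2 applies directly whenever $Y(x_k)\le r_0$. This gives local exponential stability. ∎

### D. Proof of Theorem 3

Assumptions 1–4 are in force in this subsection. Put $\mu_j=\epsilon^{1/(2r_j)}$ and $\mu=\max_j\mu_j$. Define

$$[\xi]^2=\sum_{j,\ i<r_j}\mu_j^{2i}|y_j^{(i)}|^2,\qquad|\xi|_\epsilon^2=\sum_{j,\ i<r_j}\mu_j^{2i+1}|y_j^{(i)}|^2,\qquad\|x\|_\epsilon^2=|\xi|_\epsilon^2+\epsilon|\eta|^2 .$$

Then $\epsilon|\xi|^2\le\mu^2[\xi]^2$, $\ |\xi|_\epsilon^2\le\mu[\xi]^2$, and $\epsilon|x|^2\le\|x\|_\epsilon^2\le\mu|x|^2$.

**Lemma 5.** *For all $S\ge0$,*

$$V_S(x)\le C(\|x\|_\epsilon^2+\epsilon S). \tag{14}$$

*Moreover, there are $\beta,\kappa\in(0,1)$ such that $G=\epsilon Z(\eta)+\beta|\xi|_\epsilon^2$ has the following property. For small $\epsilon$, every plan with horizon $S\ge\Delta$ satisfies*

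$$G(x(\Delta))\le\kappa G(x(0))+C\epsilon S. \tag{15}$$

*Proof.* Choose smooth compactly supported functions $\psi_i$ that equal $t^i/i!$ near zero. Prescribe the outputs

$$y_j(t)=\sum_{i<r_j}y_j^{(i)}(0)\,\mu_j^i\,\psi_i(t/\mu_j).$$

By scaling, $\mu_j^{2i}\int_0^\infty|y_j^{(i)}|^2dt\le C|\xi(0)|_\epsilon^2$ for $0\le i\le r_j$. By (4),

$$\int_0^S|\eta|^2dt\le C\Big(|\eta(0)|^2+S+\int_0^S|\xi|^2dt\Big).$$

The input producing these outputs satisfies $|u|^2\le C(\sum_j|y_j^{(r_j)}|^2+|x|^2)$. These three bounds give (14).

For (15) we use the following inequality, valid along any trajectory on an interval $I$ of length at least $\mu$:

$$\int_I[\xi]^2dt+\sup_I|\xi|_\epsilon^2\le C\int_I\Big(|y|^2+\epsilon\sum_j|y_j^{(r_j)}|^2\Big)dt\le C\int_I(\ell+\epsilon|x|^2)\,dt. \tag{16}$$

To obtain the first bound for $y_j$, cut $I$ into pieces of length between $\mu_j$ and $2\mu_j$. Rescale each piece by $\mu_j$ and apply the Sobolev interpolation inequality.

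Now take a plan, and put

$$\zeta=\epsilon Z(\eta(0)),\qquad B=\|x(0)\|_\epsilon^2+\epsilon S,\qquad X=\int_0^\Delta[\xi]^2dt .$$

By (4),

$$\epsilon Z(\eta(t))\le e^{-\alpha t}\zeta+C\epsilon+C\mu^2X\qquad(0\le t\le\Delta). \tag{17}$$

Inequalities (14), (16) and (17) give $X\le C(B+\mu^2X)$. Hence $X\le CB$ for small $\epsilon$.

At some $t\le\Delta/2$ we therefore have $|\xi(t)|_\epsilon^2\le C\mu B$, and so $\|x(t)\|_\epsilon^2\le C(\zeta+\epsilon+\mu B)$. By optimality and (14), the cost of the plan after time $t$ is at most $C(\zeta+\mu B+\epsilon S)$. By (16) on $[\Delta/2,\Delta]$ and (17), the same bound holds for $|\xi(\Delta)|_\epsilon^2$. Thus

$$G(x(\Delta))\le(e^{-\alpha\Delta}+C\beta)\zeta+C(\mu B+\epsilon S),$$

with $C$ independent of $\beta\le1$. Choose $\beta$ and $\kappa$ so that $e^{-\alpha\Delta}+C\beta<\kappa<1$. Since $G$ is comparable to $\|\cdot\|_\epsilon^2$ and $\mu\to0$, (15) follows. ∎

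Let $\mathcal M$ be the closure of the union of the minimal sets of the zero dynamics, viewed inside $\{\xi=0\}$. It is compact by (4). Set $U(\cdot,0)=0$. By (14), the convergence in Theorem 1 now holds also when $\epsilon T\to0$.

**Lemma 6.** *Under Assumption 5, let $\sigma\ge0$ and $D=V_0-U(\cdot,\sigma)$. Then $D(\mathcal M)$ is a compact set of measure zero.*

*Proof.* Let $\varphi$ be $V_0$ or $U(\cdot,\sigma)$. It is continuous, and by (3) it is nondecreasing along the zero dynamics. So it is constant on the closure of each recurrent orbit, and in particular on each minimal set. Under the second alternative of Assumption 5, $D(\mathcal M)$ is therefore countable.

Suppose instead that $\dim\eta\le2$. Let $x'$ lie in a minimal set and let $|x-x'|\le\delta_0$. By Assumption 3, a trajectory from $x$ converges to the zero-output orbit of $x'$ with output energy at most $C|x-x'|^2$. Hence (3) gives $\varphi(x)\le\varphi(x')+C|x-x'|^2$. By symmetry, continuity and compactness,

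$$|D(x)-D(x')|\le C|x-x'|^2\qquad(x,x'\in\mathcal M).$$

Regard $\mathcal M$ as a subset of $\mathbb R^2$. By Whitney's extension theorem [14, Ch. VI], $D|_{\mathcal M}$ extends to a $C^{1,1}$ function whose gradient vanishes on $\mathcal M$. By Bates's form of Sard's theorem [15], the critical values of a $C^{1,1}$ function on $\mathbb R^2$ have measure zero. ∎

*Proof of Theorem 3.* Constants may now depend on $x_0$ and $\tau$.

*Step 1: replanning reveals little new cost.* By (15), the closed loop satisfies

$$G(x_k)\le\kappa^kG(x_0)+C\epsilon T\le C(\mu\kappa^k+\epsilon T).$$

In particular $Y(x_k)\le C$ for all $k$, by (14).

Let $J=\lfloor T/\Delta\rfloor$. Apply (15) to the successive tails of the plan from $x_k$, whose horizons are $T-i\Delta$ for $0\le i<J$. Since $\kappa^JT$ is bounded,

$$G(x(J\Delta))\le\kappa^JG(x_k)+C\epsilon\sum_{i<J}\kappa^{J-1-i}(T-i\Delta)\le C(\mu\kappa^k+\epsilon).$$

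From $x_{k+1}$, follow that plan until its time $J\Delta$. The time then remaining is less than $2\Delta$, so (14) gives

$$\ell_k+V_T(x_{k+1})\le V_T(x_k)+C(\mu\kappa^k+\epsilon). \tag{18}$$

Put $D_k=V_\infty(x_k)-V_T(x_k)$. Since $V_\infty(x_k)\le\ell_k+V_\infty(x_{k+1})$, summing (18) yields

$$D_j\ge D_i-C\epsilon(j-i)-C\mu\qquad(i\le j). \tag{19}$$

Let $d=V_0(x_0)-U(x_0,\tau)$, which is positive by Lemma 1(c). Since $V_T\le V_{\tau/\epsilon}$, Theorem 1 gives $D_0\ge d/2$ for small $\epsilon$. Also $D_k\le C|x_k|^2$. Hence (19) proves the first assertion.

*Step 2: the gap cannot close.* Let Assumption 5 hold, and suppose the second assertion is false. Then there is a sequence of closed-loop trajectories from $x_0$ along which $\epsilon\to0$ and $\inf_k|x_k|\to0$. We may assume that $\epsilon T\to\sigma\in[0,\tau]$. Then $V_\infty-V_T$ converges locally uniformly to $D=V_0-U(\cdot,\sigma)$, and $D(x_0)\ge d$. By Lemma 6 there are $0<d_1<d_2<D(x_0)$ with

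$$[d_1,d_2]\cap D(\mathcal M)=\emptyset. \tag{20}$$

Far enough along the sequence, $D_0>d_2$ and some $D_k$ is less than $d_1$. Let $k_2$ be the first index with $D_{k_2}\le d_1$, and let $k_1<k_2$ be the last index before it with $D_{k_1}\ge d_2$. Then $d_1<D_k<d_2$ for $k_1<k<k_2$. By (19), $\epsilon(k_2-k_1)\ge c$. Summing (18), and using (8) and $Y(x_{k_1})\le C$, gives

$$\int_{k_1\Delta}^{k_2\Delta}(|y|^2+\epsilon|u|^2+\epsilon|x|^2)\,dt\le C+C\epsilon(k_2-k_1)\le C\epsilon(k_2-k_1).$$

So Lemma 2 applies to a subsequence of these segments and produces a zero-output trajectory $x(\cdot)$. Pass to a further subsequence along which the shifts $t_n$ converge modulo $\Delta$. Then there is $s_0\ge0$ such that

$$D(x(s_0+i\Delta))\in[d_1,d_2]\qquad\text{for all }i\ge1 .$$

This trajectory is a bounded orbit of the zero dynamics. Both $V_0$ and $U(\cdot,\sigma)$ are nondecreasing along it, so both converge. Hence $D$ is constant on its $\omega$-limit set, with a value in $[d_1,d_2]$. That set contains a minimal set, which contradicts (20). ∎
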